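# Separate Evaluation of Many Convex Objectives: About √n Calls per Objective Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many function calls a descent method needs when the objectives of a nonsmooth convex multiobjective problem can be evaluated separately. There are $m$ convex 1-Lipschitz objectives on the unit ball of $\mathbb R^n$, and we put $\Lambda=\log(2mn/\varepsilon)$. We give a randomized method that uses only function values and, with probability at least $9/10$, finds an $\varepsilon$-weakly Pareto optimal point no worse than the starting point in any objective. It makes $O(m\sqrt n\,\Lambda^2)+(n\Lambda)^{O(1)}$ calls. With subgradients and one more factor $\Lambda$, the same bound holds for minimizing the sum of the objectives. We also prove that, for $\varepsilon\le 1/n$, every randomized method needs $m\,n^{1/2-o(1)}$ calls for either task, even with subgradients. The optimal cost per objective is therefore $n^{1/2+o(1)}$ when $m$ exceeds a fixed power of $n$, $\varepsilon\le1/n$ and $\Lambda=n^{o(1)}$. Methods that evaluate all objectives at every trial point need order $n$ calls per objective.

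**Keywords:** Descent methods, Multiobjective optimization, Nonsmooth optimization, Oracle complexity

## 1 Introduction

In design under many scenarios, or in decisions that affect many parties, each scenario or party contributes an objective of its own. A descent method looks for a compromise that leaves none of them worse off than at the start. When the objectives come from simulations, they are often nonsmooth, and the main cost is the number of times they are evaluated.

Wilppu, Karmitsa and Mäkelä [26] proposed a bundle method in which each objective is treated, and called, separately. They compared it with the multiobjective proximal bundle method [18], which calls all objectives together. The separate calls turned out to be more numerous, and they named the reduction of this count as a remaining task. Their rule for combining the individual directions does not always give descent. For $f_1=x_1+3|x_2|$ and $f_2=x_2$ at the origin, it combines the steepest descent directions $(-1,0)$ and $(0,-1)$ into $(-\frac12,-\frac12)$, along which $f_1$ increases. We do not use that rule, and take up the question behind their comparison: how much can separate evaluation save?

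A method that calls all $m$ objectives together needs order $n$ trial points at accuracy $1/n$, because the objectives may all be equal [3, 21]. Cutting-plane methods use $O(mn\log(1/\varepsilon))$ subgradient calls. With values alone, a deterministic method needs nearly $n^2$ calls for one function [14].

Separate calls are known to help at low accuracy. The maximum of $m$ functions can be minimized with $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ calls [2, 6]; see [27] for sums and [10] for call counts in a multiobjective descent method. At high accuracy, savings are known when each function depends on few variables [9]. The interior-point bound of $\tilde O(\sqrt n)$ iterations [15] requires explicit linear constraints. For general convex functions we know of no earlier bound below order $mn$ with polylogarithmic dependence on the accuracy.

In this paper we determine the cost per objective when the objectives are many. For convex 1-Lipschitz objectives on the unit ball we prove the following, with $\Lambda=\log(2mn/\varepsilon)$.

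- A randomized descent method needs only $O(m\sqrt n\Lambda^2)+(n\Lambda)^{O(1)}$ function values (Theorem 3.5).
- The sum of the objectives can be minimized with $O(m\sqrt n\Lambda^3)+(n\Lambda)^{O(1)}$ subgradient calls (Theorem 3.6).
- For $\varepsilon\le 1/n$, both tasks need $m\,n^{1/2-o(1)}$ calls (Theorem 4.3).

Thus, for large $m$, the average objective is called far less often than would be needed to minimize it alone. The additive polynomial has a large degree, and the bounds match only when $m$ dominates it.

The method combines several known ideas. A random sample of objectives, as in Clarkson's algorithm [8], defines a convex body. We follow a proximal central path [25] for the entropic barrier of this body [4, 7], which can be evaluated by random walks [1, 13]. The new point is that a few random probes of the body identify all objectives that matter in the next step, and that only a small fraction of the objectives is identified. For sums we add control variates [12] and accuracy certificates [20].

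The lower bound hides the links of a chain in randomly chosen objectives, as in [6], behind a wall common to all objectives (compare [5]). Chains of random directions [19] have length only about $n^{1/3}$. We reach $n^{1/2-o(1)}$ with a construction reminiscent of tree codes [24].

Section 2 fixes the model and collects known results. Section 3 presents the methods, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^n$. We consider the problem

$$\min\ \{f_1(x),\dots,f_m(x)\}\quad\text{s.t. } x\in\mathbb B, \tag{1}$$

where every $f_i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz. Other radii and Lipschitz constants are covered by scaling. A starting point $x^0\in\mathbb B$ and an accuracy $\varepsilon\in(0,1]$ are given.

A point $x\in\mathbb B$ is *$\varepsilon$-weakly Pareto optimal* if no $y\in\mathbb B$ has $f_i(y)<f_i(x)-\varepsilon$ for all $i$. It is an *$\varepsilon$-solution* of (1) if, in addition, $f_i(x)\le f_i(x^0)$ for all $i$.

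A *value call* $(i,x)$ returns $f_i(x)$. A *subgradient call* also returns a subgradient, chosen by a fixed but arbitrary rule. We count calls only, and all other computation is free. The letter $C$ denotes sufficiently large absolute constants.

Let $X\subset\mathbb R^d$ be a convex body. For $\theta\in\mathbb R^d$, let $\mu_\theta$ be the probability measure on $X$ with density proportional to $e^{\theta^Tx}$. Denote its mean by $x(\theta)$ and its covariance matrix by $\Sigma(\theta)$, and put

$$\|v\|_\theta=(v^T\Sigma(\theta)v)^{1/2},\qquad \|y\|_\theta^*=(y^T\Sigma(\theta)^{-1}y)^{1/2}.$$

The function $\varphi(\theta)=\ln\int_Xe^{\theta^Tx}dx$ is self-concordant. Its conjugate $\varphi^*$ is a $d$-self-concordant barrier for $X$, and $\nabla\varphi^*(x(\theta))=\theta$ [4, 7]. The standard inequalities for such functions take the following form.

**Lemma 2.1.** [22, Chapter 4] *Let $\rho=\|\theta'-\theta\|_\theta$ and $\rho_*=\|x(\theta')-x(\theta)\|_\theta^*$.*

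(a) *The product $(\theta'-\theta)^T(x(\theta')-x(\theta))$ is at least $\rho^2/(1+\rho)$ and at least $\rho_*^2/(1+\rho_*)$. If $\rho_*<1$, then $\rho\le\rho_*/(1-\rho_*)$.*

(b) *If $\rho<1$, then $(1-\rho)^2\Sigma(\theta)\preceq\Sigma(\theta')\preceq(1-\rho)^{-2}\Sigma(\theta)$ and*
$$\|x(\theta')-x(\theta)-\Sigma(\theta)(\theta'-\theta)\|_\theta^*\le\rho^2/(1-\rho).$$

(c) *We have $\|\theta\|_\theta\le\sqrt d$, and $\theta^T(y-x(\theta))\le d$ for all $y\in X$. If $y\in X$ and $\theta^T(y-x(\theta))\ge0$, then $\|y-x(\theta)\|_\theta^*\le3d$.*

A log-concave real random variable $Z$ with mean $0$ and variance $1$ satisfies $\Pr(Z\ge u)\ge1/e-u$ and $\Pr(|Z|>u)\le e^{1-u}$ for $u\ge0$ [17, Section 5]. The first inequality allows us to certify a whole ellipsoid from random points.

**Lemma 2.2.** *A closed convex set $K$ with $\mu_\theta(K)>9/10$ contains every $y$ with $\|y-x(\theta)\|_\theta^*\le1/4$.*

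*Proof.* Otherwise some halfspace $\{w:v^Tw\ge v^Ty\}$ misses $K$. Since $v^T(y-x(\theta))\le\|v\|_\theta/4$, this halfspace has measure at least $1/e-1/4>1/10$. □

We also need three algorithmic results.

**Lemma 2.3.**

(a) [13, 16, 17] *Let $X\subset B(0,4)$ be given by a membership oracle and a ball of radius $\gamma\le1$ inside it. One can draw a point within total variation distance $\delta$ of $\mu_\theta$ with a number of queries polynomial in $d$, $\log(2/\gamma)$, $\log(2+\|\theta\|)$ and $1/\delta$.*

(b) [11, 21, 23] *A convex function on $\mathbb R^d$ that is $V$-Lipschitz on $B(0,2)$ can be minimized over $B(0,1)$ to accuracy $\delta\le V$ with a number of function values polynomial in $d$ and $\log(2V/\delta)$.*

(c) [21] *A halfspace bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

## 3 Methods

### 3.1 A sampled proximal descent method

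Both upper bounds come from one auxiliary problem. Let $\Omega$ be a known convex body with $B(0,1)\subset\Omega\subset B(0,4)\subset\mathbb R^d$, and let

$$F=A+\sum_{i=1}^mD_i .$$

Here $A$ is a known $m$-Lipschitz affine function. Each $D_i:\mathbb R^d\to[0,\infty)$ is convex and 2-Lipschitz, and is accessed by value calls.

We are given $0<\eta\le\Delta\le4m$, a failure probability $\beta\le1/10$, and a point $a\in\Omega$ with $\sum_iD_i(a)\le\Delta$. We compete with a fixed unknown point $z\in\Omega$ that also has $\sum_iD_i(z)\le\Delta$. Put

$$\alpha=\frac1{100},\qquad \Lambda_0=\ln\frac{100dm(1+1/\eta)}\beta,\qquad W=\frac{d\Lambda_0\Delta}{\beta\eta},\qquad \Delta'=\frac{10\Delta}\beta .$$

Let $P$ be a polynomial in $d$ and $\Lambda_0$ that is at least $Cd\Lambda_0$ and at least the number of values needed in Step 5 below. Put $\tau=16\Delta'P/m$ and $k=\lceil C\Lambda_0\rceil$.

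**Algorithm 1.** Sampled proximal method

**Step 1:** (*Initialization*) Draw $s=\lceil CPd\Lambda_0\rceil$ independent uniform indices $i_1,\dots,i_s$. Define
$$\hat D=\frac ms\sum_{j=1}^sD_{i_j},\qquad X=\{x\in\Omega:\hat D(x)\le2\Delta'\}.$$
Set $\theta=0$ and $t=\alpha^2/(48m)$.

**Step 2:** (*Metric*) Multiply $t$ by $1+\alpha/\sqrt d$. By sampling from $\mu_\theta$, compute $c$ and $\hat\Sigma$ such that
$$\|c-x(\theta)\|_\theta^*\le\alpha^2,\qquad(1-\alpha)\Sigma(\theta)\preceq\hat\Sigma\preceq(1+\alpha)\Sigma(\theta).\tag{2}$$
Write $|y|=(y^T\hat\Sigma^{-1}y)^{1/2}$ and $E=\{y:|y-c|\le1/5\}$.

**Step 3:** (*Probing*) Draw $k$ points from $\mu_\theta$ and evaluate every $D_i$ at them. Let $S$ be the set of indices $i$ for which some value exceeds $\tau$.

**Step 4:** (*Model*) Draw $s'=\lceil Cd\Lambda_0(dm\tau/\eta)^2\rceil$ new independent uniform indices $i'_j$, and set
$$\tilde F=A+\sum_{i\in S}D_i+\frac m{s'}\sum_{j:\,i'_j\notin S}D_{i'_j}.$$

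**Step 5:** (*Direction finding*) Find $y\in E$ that minimizes $\theta^Ty+\frac12|y-c|^2+t\tilde F(y)$ over $E$ to accuracy $\alpha^4/4$.

**Step 6:** (*Update*) Replace $\theta$ by $\theta+\hat\Sigma^{-1}(y-c)$. If $t\ge2d/\eta$, return $y$. Otherwise go to Step 2.

There are $O(\sqrt d\Lambda_0)$ iterations, and $t\le4d/\eta$ throughout. Step 3 is the only step that calls all the functions.

The function $\tilde F$ is $5m$-Lipschitz. Hence, once $E\subset\Omega$ is mapped to the unit ball, the function in Step 5 has Lipschitz constant $e^{O(\Lambda_0)}$ on $B(0,2)$. By Lemma 2.3(b), $P$ can be chosen as stated.

We first show that few functions are large at any point of $X$.

**Lemma 3.1.** *Let $\gamma=\min\{1,\Delta/m\}$. With probability at least $1-\beta/2$, the body $X$ contains $z$ and the ball $B((1-\gamma)a,\gamma)$, and*
$$\#\{i:D_i(y)>\tau\}\le m/P\quad\text{for all }y\in X.\tag{3}$$

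*Proof.* By Markov's inequality, $\hat D(a)\le\Delta'$ and $\hat D(z)\le\Delta'$ except with probability $\beta/5$. The stated ball lies in $\Omega$, within distance $5\gamma$ of $a$. Since $\hat D$ is $2m$-Lipschitz, the ball lies in $X$.

Fix a $\gamma$-net of $\Omega$ with at most $(9/\gamma)^d=e^{O(d\Lambda_0)}$ points. Consider a net point $\bar y$ at which more than $m/P$ functions exceed $\tau/2$. By the Chernoff bound, the sample contains at least $s/(2P)$ of their indices, except with probability $e^{-s/(8P)}$. In that case
$$\hat D(\bar y)\ge\frac{m\tau}{4P}=4\Delta'.$$
By the choice of $s$, this holds for all such net points except with probability $\beta/10$.

Suppose that $y\in X$ violates (3). As $2\gamma\le\tau/2$, its nearest net point $\bar y$ is of the kind just considered. But $\hat D(\bar y)\le2\Delta'+2m\gamma\le3\Delta'$, a contradiction. □

Next we show that $\tilde F$ is accurate on the whole ellipsoid $E$.

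**Lemma 3.2.** *Assume the conclusions of Lemma 3.1, and assume that the samples from $\mu_\theta$ are exact. With $W^{O(1)}$ samples in Step 2, the following statements hold in all iterations, except with probability $\beta/4$.*

(a) *The estimates satisfy (2), and $E\subset X$.*

(b) *$|S|\le km/P$, and $0\le D_i\le\tau$ on $E$ for every $i\notin S$.*

(c) *$t\,|\tilde F-F|\le\alpha^4/8$ on $E$.*

*Proof.* Log-concave variables have bounded standardized fourth moments. Chebyshev's inequality therefore gives (2) for the empirical mean and covariance of $W^{O(1)}$ samples. By (2), $E$ lies in the ellipsoid of Lemma 2.2. Applying that lemma with $K=X$ gives (a).

The bound on $|S|$ follows from (3). Let $K_i=\{y:D_i(y)\le\tau\}$. If $\mu_\theta(K_i)\le9/10$, then $i\notin S$ with probability at most $(9/10)^k$. A union bound over indices and iterations shows that every $i\notin S$ has $\mu_\theta(K_i)>9/10$. Lemma 2.2 then gives $E\subset K_i$.

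At a fixed point of $E$, the last term of $\tilde F$ is an average of $s'$ independent variables in $[0,m\tau]$. Its mean is $\sum_{i\notin S}D_i$. Apply Hoeffding's inequality with deviation $\alpha^4\eta/(64d)$ at the $e^{O(d\Lambda_0)}$ points of a sufficiently fine net of $E$. Since $\tilde F-F$ is $8m$-Lipschitz and $t\le4d/\eta$, this gives (c). □

For $t>0$, let $x_t$ minimize $\varphi^*+tF$, and put $\theta_t=\nabla\varphi^*(x_t)$. Then $x_t=x(\theta_t)$ and
$$-\theta_t/t\in\partial F(x_t).\tag{4}$$
The algorithm tracks this path.

**Lemma 3.3.** *Assume the conclusions of Lemmas 3.1 and 3.2. After Step 1 and after every Step 6,*
$$\|\theta-\theta_t\|_{\theta_t}\le\alpha.\tag{5}$$
*In every iteration, $|y-c|\le4\alpha$ and $F(y)\le F(z)+2d/t$. If $z$ minimizes $F$ on $\Omega$, then also $|z-y|\le4d$.*

*Proof.* At the start, let $\rho=\|\theta_t\|_{\theta_t}$. By Lemma 2.1(a) and (4),
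$$\frac{\rho^2}{1+\rho}\le\theta_t^T(x_t-x(0))\le t\,(F(x(0))-F(x_t))\le24mt=\frac{\alpha^2}2 .$$
Hence $\rho\le\alpha$, which is (5).

Suppose that (5) holds with parameter $u$, and let $t=(1+\alpha/\sqrt d)u$. Put $\rho_*=\|x_t-x_u\|^*_{\theta_u}$. Monotonicity of $\partial F$, together with (4) and Lemma 2.1(a), (c), gives
$$\frac{\rho_*^2}{1+\rho_*}\le(\theta_t-\theta_u)^T(x_t-x_u)\le\frac\alpha{\sqrt d}\,\theta_u^T(x_t-x_u)\le\alpha\rho_* .$$
Thus $\rho_*\le\alpha/(1-\alpha)$ and $\|\theta_t-\theta_u\|_{\theta_u}\le\alpha/(1-2\alpha)$. With (5) and Lemma 2.1(b), we obtain $\|\theta_t-\theta\|_\theta\le3\alpha$.

Define $\tilde c=x_t-\hat\Sigma(\theta_t-\theta)$. Then
$$c-\tilde c=\big(c-x(\theta)\big)-\big(x_t-x(\theta)-\Sigma(\theta)(\theta_t-\theta)\big)+\big(\hat\Sigma-\Sigma(\theta)\big)(\theta_t-\theta).$$
In the norm $\|\cdot\|_\theta^*$, the three terms are at most $\alpha^2$, $9\alpha^2/(1-3\alpha)$ and $3\alpha^2$. Therefore $|c-\tilde c|\le15\alpha^2$.

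Let $\operatorname{prox}$ be the proximal map, in the norm $|\cdot|$, of the function $w\mapsto\theta^Tw+tF(w)$. By (4), $x_t=\operatorname{prox}(\tilde c)$. The point $y^\circ=\operatorname{prox}(c)$ minimizes
$$Q(w)=\theta^Tw+\tfrac12|w-c|^2+tF(w).$$
Both $\operatorname{prox}$ and $I-\operatorname{prox}$ are nonexpansive, so
$$|y^\circ-x_t|\le15\alpha^2,\qquad|(y^\circ-c)-(x_t-\tilde c)|\le15\alpha^2 .$$
Since $|x_t-\tilde c|\le3.1\alpha$, the point $y^\circ$ lies in $E$.

By Lemma 3.2(c), Step 5 gives $Q(y)\le Q(y^\circ)+\alpha^4/2$. Strong convexity then yields $|y-y^\circ|\le\alpha^2$. Consequently,
$$|y-c|\le4\alpha,\qquad|x_t-c|\le4\alpha,\qquad|y-x_t|\le16\alpha^2 .$$
The updated vector $\theta^+$ satisfies $\hat\Sigma(\theta^+-\theta_t)=(y-c)-(x_t-\tilde c)$, and the right side has $|\cdot|$-norm at most $16\alpha^2$. By (2) and Lemma 2.1(b), $\|\theta^+-\theta_t\|_{\theta_t}\le17\alpha^2\le\alpha$. This proves (5).

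From $Q(y)\le Q(x_t)+\alpha^4/2$ and $\|\theta\|_\theta\le\sqrt d$ we get
$$t\,(F(y)-F(x_t))\le17\alpha^2\sqrt d+9\alpha^2\le d .$$
By (4) and Lemma 2.1(c), $F(x_t)\le F(z)+d/t$. Adding the two bounds gives the claim on $F(y)$.

Finally, if $z$ is a minimizer, then (4) gives $\theta_t^T(z-x_t)\ge0$. Hence $\|z-x_t\|^*_{\theta_t}\le3d$ by Lemma 2.1(c). Changing norms gives $|z-y|\le4d$. □

**Proposition 3.4.** *Algorithm 1 can be implemented with $O(m\sqrt d\Lambda_0^2)+W^{O(1)}$ value calls. With probability at least $1-\beta$, the conclusions of Lemmas 3.1–3.3 hold and the returned point satisfies $F(y)\le F(z)+\eta$.*

*Proof.* We use the sampler of Lemma 2.3(a) with $\delta=W^{-C}$. Its outputs can be coupled with exact samples, except with total probability $\beta/4$. The three lemmas and the stopping rule then give the stated guarantee.

To bound the cost of sampling we must bound $\|\theta\|$. By (4), $\|\theta_t\|\le3mt=e^{O(\Lambda_0)}$. Contract $X$ by the factor $1/(1+8\|\theta_t\|)$ towards a point where the density of $\mu_{\theta_t}$ is largest. On the contracted body the density is at least $1/e$ of its maximum. Since $X$ contains a ball of radius $\gamma$, the maximum is at most $e^{O(d\Lambda_0)}$.

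As $X\subset B(0,4)$, the same bound holds for the densities of the one-dimensional marginals. Thus $\Sigma(\theta_t)\succeq e^{-O(d\Lambda_0)}I$, and (5) gives $\log(2+\|\theta\|)=O(d\Lambda_0)$. A membership query costs $s$ calls, so all the sampling costs $W^{O(1)}$ calls.

In each iteration, Step 3 costs $km$ calls and Step 5 costs at most $P(|S|+s')\le km+Ps'$ calls. Since $m\tau=16\Delta'P$, we have $s'=W^{O(1)}$. Summing over the iterations gives the bound. If an exceptional event makes the algorithm exceed this budget, we stop it and return $a$. □

We now apply the algorithm to problem (1).

**Theorem 3.5.** *Let $\Lambda=\log(2mn/\varepsilon)$. There is a randomized method for problem (1) that makes*
$$O(m\sqrt n\,\Lambda^2)+(n\Lambda)^{O(1)}$$
*value calls and returns an $\varepsilon$-solution with probability at least $9/10$. Its output is never worse than $x^0$ in any objective.*

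*Proof.* Evaluate all objectives at $x^0$. Consider the improvement function [18]
$$H(x)=\max_i\{f_i(x)-f_i(x^0)\},$$
and let $x^*$ minimize it on $\mathbb B$. Take $d=n+1$, $\Omega=\mathbb B\times[-3,3]$ and
$$A(x,r)=r,\qquad D_i(x,r)=\max\{0,\ f_i(x)-f_i(x^0)-r\}.$$
Then $F(x,r)\ge H(x)$. All the $D_i$ vanish at $a=(x^0,0)$ and at $z=(x^*,H(x^*))$, and $F(z)=H(x^*)$. Proposition 3.4 with $\eta=\Delta=\varepsilon$ and $\beta=1/10$ gives a point $x$ with $H(x)\le H(x^*)+\varepsilon$.

Evaluate $H(x)$. Return $\hat x=x$ if $H(x)<0$, and $\hat x=x^0$ otherwise. Then $H(\hat x)\le0$ always, and on success $H(\hat x)\le H(x^*)+\varepsilon$. A point $y\in\mathbb B$ that improved every objective by more than $\varepsilon$ would have $H(y)<H(x^*)$, which is impossible. □

### 3.2 Sums of objectives

The same saving is available when the objectives are scalarized by summation. The terms no longer vanish at the solution, so we subtract affine minorants and improve these in phases.

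**Theorem 3.6.** *Let $f_1,\dots,f_m$ be as in (1), $F=\sum_if_i$ and $\Lambda=\log(2mn/\varepsilon)$. There is a randomized method that makes*
$$O(m\sqrt n\,\Lambda^3)+(n\Lambda)^{O(1)}$$
*subgradient calls and, with probability at least $9/10$, returns $y\in\mathbb B$ with $F(y)\le\min_{\mathbb B}F+\varepsilon$.*

*Proof.* Fix a minimizer $z$ and put $F^*=F(z)$. A phase starts with a point $a\in\mathbb B$, a number $\Delta$, and convex combinations $\ell_i$ of tangent planes of $f_i$. The functions $D_i=f_i-\ell_i\ge0$ are required to satisfy
$$\sum_iD_i(a)\le\Delta,\qquad\sum_iD_i(z)\le\Delta .\tag{6}$$
Initially we take $a=0$, the tangent planes at $0$, and $\Delta=2m$.

Run Algorithm 1 with $\Omega=\mathbb B$, $A=\sum_i\ell_i$ and $\eta=\Delta/(1000n)$. It returns $y$ with $F(y)\le F^*+\eta$. If $\eta\le\varepsilon$, we stop. Otherwise we establish (6) with $\Delta/2$, as described below. There are $O(\Lambda)$ phases, and we let $1/\beta$ be $40$ times their number.

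*Local tangent planes.* Keep $S$, $E$ and $|\cdot|$ from the last iteration, and let $E'=\{w:|w-y|\le1/20\}$. Since $|y-c|\le1/25$, the $|\cdot|$-ball of radius $1/10$ about any point of $E'$ lies in $E$. For $i\notin S$, a tangent plane of $D_i$ at a point of $E'$ therefore has slope at most $10\tau$ with respect to $|\cdot|$. Its values on $E'$ lie in $[-\tau,\tau]$.

Identify an affine function with its coefficient vector in coordinates in which $E'$ is the unit ball. These tangent planes then have Euclidean norm at most $\tau$. The maximum modulus of any affine function on $E'$ is at most $\sqrt2$ times its norm.

*A certificate.* Let $J=\lceil3n\ln(10m/\eta)\rceil\le P$ and $s''=\lceil2J(m\tau/\eta)^2/\beta\rceil$. We perform $J$ centre-of-gravity steps, starting from $E'$. At the $j$th centroid $w_j$, let $T_{ij}$ be the tangent plane of $D_i$ given by the oracle, and put $T_j=A+\sum_iT_{ij}$.

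Form an estimate $\tilde T_j$ of $T_j$ as in Step 4, using all indices in $S$ and $s''$ fresh random indices. Its mean squared error in norm is at most $(m\tau)^2/s''$. Hence, except with probability $\beta$, we have $|\tilde T_j-T_j|\le\eta$ on $E'$ for all $j$. We keep the halfspace $\tilde T_j\le\tilde T_j(w_j)$.

We claim that $\max_j\tilde T_j\ge F^*-2\eta$ on $E'$. We have $\tilde T_j(w_j)\ge F(w_j)-\eta\ge F^*-\eta$, so the claim is immediate if some $\tilde T_j$ is constant. Otherwise take $w\in E'$ and contract $E'$ towards $w$ by the factor $\eta/(10m)$. By Lemma 2.3(c), some point $w'$ of the contracted set has been cut off. Thus $\tilde T_j(w')>F^*-\eta$ for some $j$. Since $\tilde T_j$ is $5m$-Lipschitz, $\tilde T_j(w)\ge F^*-2\eta$.

By the minimax theorem, we can compute a probability vector $p$ with $\sum_jp_j\tilde T_j\ge F^*-2\eta$ on $E'$. It follows that $\sum_jp_jT_j\ge F^*-3\eta$ on $E'$.

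*New minorants.* For $i\in S$, put $\ell_i'=\ell_i+\sum_jp_jT_{ij}$. For $i\notin S$, let $\ell_i'$ be $\ell_i$ plus the average of $T_{ij}$ over $\lceil s''/m\rceil$ indices $j$ drawn independently from $p$. Each $\ell_i'$ is a convex combination of tangent planes of $f_i$.

The sum $A'=\sum_i\ell_i'$ has mean $\sum_jp_jT_j$ and mean squared deviation at most $(m\tau)^2/s''$. Except with probability $\beta$, we thus have $A'\ge F^*-4\eta$ on $E'$. Also $A'(y)\le F(y)\le F^*+\eta$, so $A'$ has slope at most $100\eta$ with respect to $|\cdot|$. Since $|z-y|\le4n$ by Lemma 3.3,
$$F(z)-A'(z)\le404\,n\eta\le\Delta/2,\qquad F(y)-A'(y)\le5\eta\le\Delta/2 .$$
This is (6) for the new minorants, with $a=y$ and $\Delta/2$.

The update costs at most $J(|S|+s'')+m+s''\le(k+1)m+W^{O(1)}$ calls. In every phase $\Lambda_0=O(\Lambda)$ and $W=(n\Lambda)^{O(1)}$, and the failure probability is at most $3\beta$. Summing over the phases proves the theorem. □

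## 4 Lower bound

We now show that the exponent $1/2$ cannot be improved. The hard problem contains a chain of $T=n^{1/2-o(1)}$ linear inequalities, each placed in a random objective. An inequality is unlikely to be violated before its predecessor has been found, so each link requires a new search through the objectives.

### 4.1 A family of vectors

Let $r,h\ge2$ with $r^h\ge808$. Number the nodes of the complete $r$-ary tree of height $h$ by $0,1,\dots,T$ in depth-first preorder. Then $r^h\le T\le2r^h$. Put
$$N=100T^3,\qquad\kappa=4h^2,\qquad M=rh\kappa^h,\qquad\sigma=\frac1{16M}.$$

A *labelling* is a map $\pi:\{1,\dots,T\}\to\{1,\dots,N\}$. The *word* $c_j(\pi)$ of node $j$ lists the labels on the path from the root to $j$. The root has the empty word.

Choose a prime $q\in[r,2r]$, and index the children of each node by $r$ distinct elements of $\mathbb F_q$. There are at most $(N+1)^h\le q^\kappa$ words. We can therefore assign to distinct words $c$ distinct polynomials $p_c$ over $\mathbb F_q$ of degree less than $\kappa$.

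The *address* $b_j(\pi)$ of a node is defined recursively. The root has the empty address. The child of $j$ with index $\xi$ has the address $b_j(\pi)$ followed by $p_{c_j(\pi)}(\xi)$. For a given node, the word determines the address.

Fix two labellings $\pi$ and $\pi'$. Call a node *bad* if its two words differ. A *collision* is a bad node whose two addresses agree. A *run* is a maximal interval of consecutive bad nodes.

**Lemma 4.1.** *Every run contains at most $M$ collisions.*

*Proof.* Descendants of bad nodes are bad, and every subtree is an interval in preorder. Hence a run is a union of complete subtrees whose roots have parents that are not bad.

Such a parent precedes the run, and its own subtree meets the run. It is therefore an ancestor of the first node of the run. So there are at most $h$ such parents, and at most $rh$ subtrees.

Inside one of these subtrees, the parent of a collision is again a collision. A bad node has two distinct polynomials, so fewer than $\kappa$ of its children are collisions. Each subtree thus contains at most $\kappa^h$ collisions. □

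By Hoeffding's inequality for random sign vectors, there are unit vectors $u_c\in\mathbb R^K$, one for each word $c$, with
$$|u_c^Tu_{c'}|\le\sigma\quad\text{for }c\ne c',\qquad K=\lceil4h\sigma^{-2}\ln(N+1)\rceil .$$
A label is regarded as a word of length one. Let the vectors $e_b$ be orthonormal as $b$ ranges over the possible addresses of a node.

We use a space with one distinguished coordinate $x_1$ and $T$ further blocks, each of dimension $q^h(K+1)^2$. The vector $x^\pi$ has $x^\pi_1=1$, and its $j$th block is
$$e_{b_{j-1}(\pi)}\otimes(1,\,u_{c_{j-1}(\pi)})\otimes(1,\,u_{\pi(j)}).$$
The vector $g_j^\pi$ vanishes outside the $j$th block, where it equals
$$e_{b_{j-1}(\pi)}\otimes(-\sigma,\,u_{c_{j-1}(\pi)})\otimes(1,\,-u_{\pi(j)}).$$
Then $\|x^\pi\|=R:=\sqrt{1+4T}$ and $\|g_j^\pi\|\le2$. Moreover, $g_j^\pi$ depends only on $\pi(1),\dots,\pi(j)$.

**Lemma 4.2.** *For all labellings $\pi,\pi'$ the following hold.*

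(a) $\langle g_j^\pi,x^\pi\rangle=0$ *for all $j$.*

(b) $\langle g_j^\pi,x^{\pi'}\rangle\le\mathbf 1[\pi(j-1)=\pi'(j-1)]$ *for $j\ge2$.*

(c) $\sum_{j=1}^T\langle g_j^\pi,x^{\pi'}\rangle\ge1/4$ *if $\pi'\ne\pi$.*

*Proof.* Let $b,b'$ be the two addresses and $c,c'$ the two words of node $j-1$. Then
$$\langle g_j^\pi,x^{\pi'}\rangle=\mathbf 1[b=b']\,(u_c^Tu_{c'}-\sigma)\,(1-u_{\pi(j)}^Tu_{\pi'(j)}).$$
If $j-1$ is a collision, this number lies in $[-4\sigma,0]$. If $j-1$ is bad but not a collision, it is zero.

Suppose that $j-1$ is not bad. The parent of $j$ is $j-1$ or one of its ancestors, so it is not bad either. Hence $j$ starts a run exactly when $\pi(j)\ne\pi'(j)$. In that case the inner product lies in $[(1-\sigma)^2,\,1-\sigma^2]\subset[\frac12,1]$, and otherwise it is zero.

This proves (a) and (b). By Lemma 4.1, each run contributes at least $\frac12-4\sigma M=\frac14$ to the sum in (c). There is at least one run when $\pi'\ne\pi$. □

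### 4.2 The number of calls

**Theorem 4.3.** *Let $n$ be sufficiently large, $m\ge2$ and $0<\varepsilon\le1/n$. Suppose that a randomized method makes at most $Q$ subgradient calls, at arbitrary points of $\mathbb R^n$. Suppose also that on every problem (1) it returns an $\varepsilon$-solution with probability at least $1/2$. Then*
$$Q\ \ge\ m\sqrt n\,\exp\big(-C\sqrt{\ln n\,\ln\ln n}\big).$$
*The same bound holds for minimizing $\sum_if_i$ over $\mathbb B$ to accuracy $\varepsilon$.*

*Proof.* The dimension used in Section 4.1 is
$$1+Tq^h(K+1)^2\le r^{2h}(rh^h)^{O(1)}.$$
Take $h=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$ and the largest $r$ for which the construction fits in $\mathbb R^n$. Then
$$\sqrt n\,\exp\big(-O(\sqrt{\ln n\ln\ln n})\big)\le T\le2\sqrt n .$$
We show that $Q\le mT/8$ calls do not suffice.

*The objectives.* Let
$$Y=\operatorname{conv}\big(\{0\}\cup\{x^\pi:\pi\text{ a labelling}\}\big),\qquad\delta=\frac1{100T}.$$
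Choose a uniform labelling $\pi$ and, independently, independent uniform indices $\iota(1),\dots,\iota(T)\in\{1,\dots,m\}$. Define
$$f_i(x)=-\delta x_1+\max\Big\{2\operatorname{dist}(x,Y),\ \max_{j:\,\iota(j)=i}\big(\langle g_j^\pi,x\rangle-\delta\big)\Big\}.$$
We call the affine term with index $j$ *link $j$*. The oracle returns the subgradient of least norm, and $x^0=0$.

These functions are convex and 3-Lipschitz. We use the ball of radius $R$ as the feasible set and the accuracy $\delta/2$. After scaling to the form (1), the accuracy becomes $\delta/(6R)$, which exceeds $1/n$ for large $n$. It is therefore enough to treat this unscaled problem.

For every $x$, fix in advance a representation
$$\operatorname{proj}_Y(x)=\sum_{\pi'}\omega_{\pi'}(x)\,x^{\pi'},\qquad\omega_{\pi'}(x)\ge0,\qquad\sum_{\pi'}\omega_{\pi'}(x)\le1 .$$

*A correct output $\hat x$ has $\omega_\pi(\hat x)\ge1/4$.* Since $x_1\le1+\operatorname{dist}(x,Y)$, every $f_i$ is at least $-\delta$. By Lemma 4.2(a), $f_i(x^\pi)=-\delta$ for all $i$. In both tasks it follows that
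$$\hat x_1\ge\tfrac12\quad\text{and}\quad f_i(\hat x)\le0\ \text{ for all }i.$$
Indeed, in the multiobjective task, $\hat x_1<1/2$ would let $x^\pi$ improve every objective by more than $\delta/2$. For the sum, correctness forces $-\delta\hat x_1\le f_i(\hat x)\le-\delta/2$ for every $i$.

These inequalities give $\operatorname{dist}(\hat x,Y)\le\delta$ and $\langle g_j^\pi,\hat x\rangle\le3\delta$. Hence $\langle g_j^\pi,\operatorname{proj}_Y(\hat x)\rangle\le5\delta$ for all $j$. Summing over $j$ and using Lemma 4.2(a), (c), we get
$$\sum_{\pi'\ne\pi}\omega_{\pi'}(\hat x)\le20\delta T=\tfrac15 .$$
The total weight is at least $\frac12-\delta$, so $\omega_\pi(\hat x)\ge\frac14$.

*An auxiliary run.* Fix the random choices of the method. We run it against an oracle with a counter $l$, initially $0$. On a call $(i,x)$, the oracle first increases $l$ by one if $l<T$ and $i=\iota(l+1)$. It then answers as if only the links $1,\dots,l$ were present.

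A history that ends with counter $l$ depends only on $\pi(1),\dots,\pi(l)$ and $\iota(1),\dots,\iota(l+1)$. Given this history, all later labels and indices are independent and uniform.

Consider a call $(i,x)$ made when the counter is $l$. The auxiliary answer can differ from the true one only if some $j\ge l+2$ satisfies
$$\iota(j)=i\quad\text{and}\quad\langle g_j^\pi,x\rangle-\delta\ge2\operatorname{dist}(x,Y).$$
Otherwise the two functions agree near $x$. By Lemma 4.2(b), the second condition implies
$$\delta\le\langle g_j^\pi,\operatorname{proj}_Y(x)\rangle\le\sum_{\pi'}\omega_{\pi'}(x)\,\mathbf 1[\pi'(j-1)=\pi(j-1)].$$
The right side has conditional mean at most $1/N$. For each $j$, both conditions therefore hold with probability at most $1/(mN\delta)$. Thus the auxiliary run differs from the true run with probability at most
$$\frac{QT}{mN\delta}\le\frac18 .$$

*The counter rarely reaches $T$.* When the counter first equals $l<T$, the index $\iota(l+1)$ is uniform given the past and the first $l$ links. The calls made until the counter moves are then determined. So it moves within $m/2$ calls with conditional probability at most $1/2$.

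To reach $T$ within $mT/8$ calls, more than $3T/4$ of the $T$ moves must be this fast. By Azuma's inequality, this has probability at most $e^{-T/8}$.

If the counter stays below $T$, then $\pi(T)$ is uniform given the auxiliary history. The output then has $\omega_\pi(\hat x)\ge1/4$ with probability at most $4/N$. Altogether, the success probability is at most
$$\frac18+e^{-T/8}+\frac4N<\frac12 .$$
Averaging over the random choices of the method completes the proof. □

**Corollary 4.4.** *There is an absolute constant $C_0$ with the following property. If $m\ge n^{C_0}$, $\varepsilon\le1/n$ and $\log(m/\varepsilon)=n^{o(1)}$, then the least number of calls needed to find an $\varepsilon$-solution of (1) with probability $9/10$ is*
$$m\,n^{1/2+o(1)} .$$
*This holds for value calls and for subgradient calls. For subgradient calls it also holds for minimizing the sum.*

*Proof.* In this range the additive terms in Theorems 3.5 and 3.6 are at most $m$ for large $n$. Combine these theorems with Theorem 4.3. □

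## 5 Conclusions

We have determined, up to a factor $n^{o(1)}$, what separate evaluation can achieve for convex Lipschitz problems in the range of Corollary 4.4. It lowers the cost from at least order $n$ to about $\sqrt n$ calls per objective, and no randomized method can do substantially better. For the descent problem, function values alone attain this rate.

The results concern the number of calls, and the methods are not meant for practical use as they stand. We have not optimized the additive polynomial, and our bounds do not match when $m$ is below a large power of $n$. The exact complexity in that range, and the removal of the factor $n^{o(1)}$, are left open.
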